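\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diff}{Diff}

\title{Unique and Stable Dynamical System Identification\\ from a Single Delay-Coordinate Invariant Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one delay-coordinate invariant measure determines a smooth dynamical system exactly. Earlier results compare two systems fixed in advance. They obtain a conjugacy from one observable, and equality from several observables together with a shared piece of trajectory. Here the observable is chosen first. For almost every $C^1$ observable on an open subset of $\R^n$, the distribution of $n+1$ consecutive readings determines both the invariant measure and the map on its support, simultaneously for all $C^{1+\alpha}$ diffeomorphisms. We require only that the measure give no mass to periodic points or to sets of dimension zero. An analogous result holds for $C^k$ observables and $C^r$ dynamics whenever $r>k$, and it fails for $r=k$. If the true system is fixed, then $\lfloor\dim_H\mu\rfloor+2$ readings suffice, where $\mu$ is its invariant measure. Under quantitative hypotheses we also prove a logarithmic stability estimate, uniform over an infinite-dimensional class of models.
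\end{abstract}

\section{Introduction}

Trajectories of chaotic systems are hard to reproduce, while their long-term statistics are often easy to measure. This has led to methods which calibrate a model by fitting its invariant measure \cite{YNNMP,BG}. Since many maps preserve the same measure, one must ask which statistics determine the dynamics.

Botvinick-Greenhouse, Martin, and Yang \cite{BMY,BG} proposed using the joint distribution of consecutive readings of a scalar observable $y$, called the \textit{delay-coordinate invariant measure}. Fix diffeomorphisms $T,S$ with compactly supported invariant measures $\mu,\nu$, subject to a condition on periodic points, and let $m$ exceed twice the box dimension of both supports. By \cite[Theorem 5.1]{BG}, for almost every $y$, agreement of the distributions of $m+1$ readings makes $T$ and $S$ topologically conjugate on the supports. The conclusion $T=S$ on $\supp(\mu)$ is reached in \cite[Theorem 5.2]{BG} under three further hypotheses: $\nu=\mu$, the distributions agree for $m$ different observables, and $T$ and $S$ share an orbit segment starting in the basin and support of $\mu$. Stability is left open in \cite[Section 6]{BG}.

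In these theorems the exceptional set of observables depends on the candidate $S$. A fitting procedure, however, starts from one sensor and searches through uncountably many candidates, so its output depends on $y$. To certify that output, one needs a set of good observables which does not depend on the candidate.

We construct a set of good observables which depends on neither system. Theorem~\ref{thm:main} gives $\nu=\mu$ and $S=T$ on $\supp(\mu)$ from one observable, with no shared orbit segment and no ergodicity assumption. Theorem~\ref{thm:intrinsic} reduces the number of readings when the true system is fixed, and Theorem~\ref{thm:stable} gives stability; see Table~\ref{tab}. These results require the dynamics to be slightly smoother than the observable and $\mu$ to be nondegenerate (Definition~\ref{def:nondeg}). Neither requirement can be dropped. For a pair fixed in advance, as in \cite{BG}, neither is needed (Proposition~\ref{prop:pair}).

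\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Observables & Readings & Shared orbit & Fixed before $y$ & Conclusion\\
\hline
\cite[Thm.~5.1]{BG} & $1$ & $\lfloor 2d_B\rfloor+2$ & no & both systems & conjugacy\\
\cite[Thm.~5.2]{BG} & $\lfloor 2d_B\rfloor+1$ & $\lfloor 2d_B\rfloor+2$ & yes & both systems & equality\\
Theorem \ref{thm:main}, $k=1$ & $1$ & $n+1$ & no & neither & equality\\
Theorem \ref{thm:intrinsic} & $1$ & $\lfloor \dim_H\mu\rfloor+2$ & no & true system & equality\\
\hline
\end{tabular}
\caption{Identification results in $\R^n$. Here $d_B\geq\dim_H\mu$ is the larger box dimension of the two supports.}
\label{tab}
\end{table}

The mechanism is as follows. On a small ball, a smooth map is accurately described by finitely many Taylor coefficients, whereas a typical observable of lower regularity still fluctuates independently at different points. Matching the readings of two systems at many points of the ball therefore imposes more equations than there are unknowns. Recurrence supplies the equations, and Ramsey's theorem supplies points at which they all involve the same scale.

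Section~\ref{sec:background} gives background and related work. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusions} concludes. The full proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Smooth Dynamics and Nondegenerate Measures}

Throughout, $U\subseteq\R^n$ is open, $|\cdot|$ is the maximum norm, and $\mathscr P(U)$ is the set of Borel probability measures on $U$. We write $f\#\mu$ for a pushforward and $W_1$ for the $1$-Wasserstein distance. For real $r\geq1$, $\Diff^r(U)$ is the group of $C^r$ diffeomorphisms of $U$. For noninteger $r$, this means that the derivatives of order $\lfloor r\rfloor$ are locally H\"older with exponent $r-\lfloor r\rfloor$.

A set has \textit{packing dimension zero} if, for each $\gamma>0$, it is covered by countably many bounded sets of upper box dimension at most $\gamma$. Such a set also has Hausdorff dimension zero. We write $\dim_H\mu$ for the infimum of the Hausdorff dimensions of Borel sets of full $\mu$-measure.

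\begin{definition}[Nondegenerate measure]\label{def:nondeg}
A $T$-invariant measure $\mu\in\mathscr P(U)$ is \textit{nondegenerate} if it vanishes on the set of periodic points of $T$ and on every Borel set of packing dimension zero.
\end{definition}

Every compactly supported ergodic measure of positive entropy is nondegenerate, since the Brin--Katok formula \cite{BK} and the Lipschitz bound on $T$ make its lower local dimension positive. If $T$ is the time-$\tau$ map of a smooth flow, so is every flow-invariant measure which vanishes on the periodic points of $T$. Indeed, a nonconstant trajectory spends zero time in a set of dimension zero. Thus the definition covers the physical measure of the Lorenz-63 system, as well as limit cycles sampled at an irrational multiple of their period.

\subsection{Prevalence}

Let $k\geq1$ be an integer, and give $C^k(U,\R)$ the topology of $C^k$ convergence on compact sets. A Borel set $\mathcal Y\subseteq C^k(U,\R)$ is \textit{prevalent} if there is a finite-dimensional subspace, called a \textit{probe}, such that for every $y\in C^k(U,\R)$ we have $y+e\in\mathcal Y$ for Lebesgue almost every $e$ in the probe \cite{HSY,SYC}. A property holds for \textit{almost every} $y$ if it holds on a prevalent set. This is the notion used in \cite{BG}. Two prevalent sets have prevalent intersection, with the sum of their probes as a probe.

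\subsection{Time-Delay Embedding}

For $y:U\to\R$, $T:U\to U$, and $\mu\in\mathscr P(U)$, we use the notation of \cite{BG}:
\[
\Psi^{(m)}_{(y,T)}(x):=\big(y(x),y(Tx),\dots,y(T^{m-1}x)\big),\qquad
\hat\mu^{(m)}_{(y,T)}:=\Psi^{(m)}_{(y,T)}\#\mu .
\]
We do not assume that the delay map is injective. The following result of Bara\'nski, Gutman, and \'Spiewak is used only for Theorem~\ref{thm:intrinsic}. It is \cite[Theorem 1.2]{BGS}, applied to an invariant set of full measure and Hausdorff dimension less than $m$.

\begin{theorem}[Probabilistic Takens theorem]\label{thm:BGS}
Let $T\in\Diff^1(U)$, let $\mu\in\mathscr P(U)$ be $T$-invariant and vanish on the set of periodic points, and let $m>\dim_H\mu$. For every locally Lipschitz $y:U\to\R$ and Lebesgue almost every polynomial $P$ of degree at most $2m-1$, the map $\Psi^{(m)}_{(y+P,T)}$ is injective on a Borel set of full $\mu$-measure.
\end{theorem}

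\subsection{Related Work}

The closest results are those of \cite{BMY,BG}. As in the embedding theorems \cite{Takens,SYC,BGS}, their good observables depend on the dynamics. Identification over a whole model class is known for finite-dimensional analytic families, where $p$ parameters are distinguished by $2p+1$ generic experiments \cite{Sontag} or random features \cite{WS}. Those results apply to parameters which the complete data already distinguish. Botvinick-Greenhouse and Yang \cite{BY} identify every diffeomorphism of a compact $d$-manifold from its action on more than $2d+1$ generic densities, each observed on the full state space.

Several of our tools have precedents. Combining a covering count with a volume estimate in a probe is the method of \cite{SYC}. Probes made of irregular functions go back to Hunt \cite{Hunt}, and random multiscale series are used to prove prevalence in \cite{FJ}. The principle that a typical function cannot behave smoothly on a large set appears in work on restrictions and level sets of H\"older functions \cite{ABMP,ABK}. The use of one extra delay to encode a step of the dynamics, in Theorem~\ref{thm:intrinsic}, comes from \cite{BMY,BG}.

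\section{System Identification from a Single Observable}\label{sec:results}

\subsection{Uniqueness}

Fix an integer $k\geq1$ and a real number $r>k$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $m$ be an integer satisfying
\begin{equation}\label{eq:m}
m(r-k)>n(r-1).
\end{equation}
There is a prevalent set $\mathcal Y\subseteq C^k(U,\R)$ such that the following hold for all $y\in\mathcal Y$, all $T,S\in\Diff^r(U)$, and all nondegenerate $T$-invariant measures $\mu$.
\begin{enumerate}
\item[(i)] For $\mu$-almost every $x$ and every $z\in U$, the equality $\Psi^{(m)}_{(y,T)}(x)=\Psi^{(m)}_{(y,S)}(z)$ implies $T^jx=S^jz$ for $0\leq j<m$.
\item[(ii)] If $\nu\in\mathscr P(U)$ satisfies $\hat\mu^{(m)}_{(y,T)}=\hat\nu^{(m)}_{(y,S)}$, then $\nu=\mu$ and $S=T$ on $\supp(\mu)$.
\end{enumerate}
\end{theorem}

For $k=1$, condition \eqref{eq:m} reads $m\geq n+1$ for every $r>1$. For general $k$, it allows $m=n+1$ once $r>k+n(k-1)$. Thus four readings identify the Lorenz-63 time-$\tau$ map on its attractor. The measure $\nu$ need not be invariant. With $S=T$, part (i) is an almost sure embedding theorem in which one observable serves every $T\in\Diff^r(U)$.

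If only the candidate is allowed to depend on $y$, the ambient dimension can be replaced by the dimension of the measure.

\begin{theorem}\label{thm:intrinsic}
Let $T\in\Diff^r(U)$, let $\mu$ be a nondegenerate $T$-invariant measure, and let $m>\dim_H\mu$ be an integer. For almost every $y\in C^k(U,\R)$, the following holds for all $S\in\Diff^r(U)$ and all $S$-invariant $\nu\in\mathscr P(U)$: if $\hat\mu^{(m+1)}_{(y,T)}=\hat\nu^{(m+1)}_{(y,S)}$, then $\nu=\mu$ and $S=T$ on $\supp(\mu)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:unique}.

\subsection{Stability}

For stability we need quantitative forms of smoothness and nondegeneracy. Fix a compact set $\Omega\subset U$ and constants $M\geq2$ and $d\in(0,1]$.

\begin{assumption}\label{ass}
The maps $T,S\in\Diff^r(U)$ equal the identity outside $\Omega$, and $T^{\pm1}-\mathrm{id}$ and $S^{\pm1}-\mathrm{id}$, extended by zero to $\R^n$, have $C^r$ norm at most $M$. The probability measures $\mu,\nu$ are supported in $\Omega$. The measure $\mu$ is $T$-invariant, and for all $w\in\R^n$, $\rho>0$, and integers $t\geq1$,
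\[
\mu\{x:|x-w|\leq\rho\}\leq M\rho^d,\qquad \mu\{x:|T^tx-x|\leq\rho\}\leq M^t\rho^d .
\]
\end{assumption}

The last two bounds hold, for suitable $M$ and $d$, for Gibbs measures of H\"older potentials on infinite hyperbolic basic sets. The first follows from the Gibbs property. The second then follows from the closing lemma and the exponential bound on the number of periodic points.

\begin{theorem}\label{thm:stable}
The set $\mathcal Y$ in Theorem~\ref{thm:main} can be chosen with the following additional property. For all $y\in\mathcal Y$ and all $\Omega,M,d$ as above, there is $C>0$ such that, whenever $T,S,\mu,\nu$ satisfy Assumption~\ref{ass} and $0<\Delta\leq1/2$,
\[
W_1\big(\hat\mu^{(m)}_{(y,T)},\hat\nu^{(m)}_{(y,S)}\big)\leq\Delta
\quad\Longrightarrow\quad
W_1(\mu,\nu)+\int|T-S|\,d\mu\leq\frac{C}{\log(1/\Delta)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stable}. In particular, if an empirical delay measure is within $\Delta/2$ of the true one, then every admissible model fitting it to within $\Delta/2$ obeys this bound, however the model was found.

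\subsection{Discussion}

We first show that the hypotheses of Theorem~\ref{thm:main} are needed.

\begin{proposition}\label{prop:sharp}
Let $n\geq2$ and $y\in C^k(U,\R)$, and suppose that $Dy(x_0)\neq0$.
\begin{enumerate}
\item[(a)] Let $T\in\Diff^k(U)$ preserve $\mu$, with $x_0\in\supp(\mu)$ and $Tx_0\neq x_0$. There are $S\in\Diff^k(U)$ and an $S$-invariant $\nu$ such that $\hat\mu^{(m)}_{(y,T)}=\hat\nu^{(m)}_{(y,S)}$ for every $m$, but $S|_{\supp(\mu)}\neq T|_{\supp(\mu)}$.
\item[(b)] If, in addition, $\supp(\mu)$ is a periodic orbit, then $S$ can be taken as smooth as $T$.
\item[(c)] There are $C^\infty$ diffeomorphisms $T,S$ of $U$, a nondegenerate $T$-invariant $\mu$, and $\nu\in\mathscr P(U)$ such that $\hat\mu^{(n)}_{(y,T)}=\hat\nu^{(n)}_{(y,S)}$, but $S|_{\supp(\mu)}\neq T|_{\supp(\mu)}$.
\end{enumerate}
\end{proposition}

Thus $r>k$ is the exact regularity threshold, some nondegeneracy is necessary, and $n+1$ cannot be lowered in Theorem~\ref{thm:main} as stated. The measure $\nu$ in (c) is not claimed to be invariant. Part (a) also shows that our results concern typical observables of finite smoothness. They do not apply to a coordinate projection.

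In each of these examples $S$ is built from $y$. When both systems are fixed first, an elementary argument suffices. It covers all cases of \cite[Theorems 5.1 and 5.2]{BG}, including $C^1$ maps and degenerate measures.

\begin{proposition}\label{prop:pair}
Let $T,S:U\to U$ be continuous and let $\mu,\nu\in\mathscr P(U)$ have compact support. For almost every $y\in C^k(U,\R)$, the equality $\hat\mu^{(2)}_{(y,T)}=\hat\nu^{(2)}_{(y,S)}$ implies $\nu=\mu$ and $S=T$ on $\supp(\mu)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Conclusions}\label{sec:conclusions}

The conjugacy left unresolved by one delay-coordinate invariant measure disappears when the models are smoother than a typical observable. One such observable identifies every nondegenerate system on the support of its measure, and under Assumption~\ref{ass} it does so stably. Two questions remain. We do not know whether fewer than $n+1$ readings suffice in Theorem~\ref{thm:main}(ii) when $\nu$ is required to be invariant. We also do not know whether the logarithmic rate in Theorem~\ref{thm:stable} is optimal.

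\appendix
\section{Appendix: Full Proofs}\label{app}

\subsection{Two Lemmas}

A \textit{pattern} of length $N$ and separation $\delta$ is a list of pairs $(u_i,v_i)\in U\times U$, $1\leq i\leq N$, such that $|u_i-u_j|\geq\delta$ for $i\neq j$ and $|u_i-v_j|\geq\delta$ for all $i,j$. We say that $y$ \textit{matches} the pattern to within $\varepsilon$ if $|y(u_i)-y(v_i)|\leq\varepsilon$ for all $i$. We call $R$ \textit{dyadic} if $R\in\{2^{-1},2^{-2},\dots\}$. The first lemma says that a typical observable matches no pattern from a short list.

\begin{lemma}\label{lem:probe}
Let $b,\theta,h>0$ satisfy $N(\theta-kb)>h$. For each dyadic $R$, let $\mathcal F_R$ be a set of patterns of length $N$ and separation $R^b$, with $\#\mathcal F_R=O(R^{-h})$. Then almost every $y\in C^k(U,\R)$ has the following property: for all sufficiently small dyadic $R$, it matches no pattern of $\mathcal F_R$ to within $R^\theta$.
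\end{lemma}

\begin{proof}
Choose $\kappa>k$ and $\tau>0$ with $N(\theta-\kappa b-\tau)>h$. Let $\phi$ be smooth, supported in $(-1,1)^n$, and equal to $1$ on $[-\frac12,\frac12]^n$. With $\xi_{s,w}$ independent and uniform on $[-1,1]$, define
\[
\xi(u):=\sum_{s\geq0}\sum_{w\in\Z^n}2^{-\kappa s}\,\xi_{s,w}\,\phi(2^su-w).
\]
At most $2^n$ bumps of each level overlap and $\kappa>k$, so $\xi\in C^k$.

Fix a pattern in $\mathcal F_R$. Choose $s$ with $R^b/4<2^{-s}\leq R^b/2$, and $w_i\in\Z^n$ with $|2^su_i-w_i|\leq\frac12$. The bump indexed by $(s,w_i)$ equals $1$ at $u_i$ and vanishes at all other points of the pattern. Take independent copies $\xi^1,\dots,\xi^N$ of $\xi$ and form the matrix $V_{ij}:=\xi^j(u_i)-\xi^j(v_i)$. Conditionally on all coefficients except the $\xi^j_{s,w_i}$, its entries are independent and uniform on intervals of length $2\cdot2^{-\kappa s}$.

Given also the first $i-1$ rows, choose a Euclidean unit vector orthogonal to them. One of its coordinates has modulus at least $N^{-1/2}$. Its inner product with row $i$ therefore has modulus below $2^{-\kappa s}R^\tau$ with probability at most $\sqrt N R^\tau$. Since $|\det V|$ is the product of the distances from each row to the span of the previous rows, the inequality
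\begin{equation}\label{eq:det}
|\det V|\geq(2^{-\kappa s}R^\tau)^N
\end{equation}
fails with probability at most $N^{3/2}R^\tau$.

Now take $B>h/\tau$ independent groups, each of $N$ copies of $\xi$. The sum $\sum_R\#\mathcal F_R\,(N^{3/2}R^\tau)^B$ is finite. By the Borel--Cantelli lemma, there is a realization $e_1,\dots,e_{BN}$ such that, for all small $R$, every pattern in $\mathcal F_R$ satisfies \eqref{eq:det} for at least one group. We take the span of these functions as the probe.

Fix $y\in C^k(U,\R)$, $W>0$, and a pattern in $\mathcal F_R$ with $R$ small. Consider the set of $\lambda\in[-W,W]^{BN}$ for which $y+\sum\lambda_je_j$ matches the pattern to within $R^\theta$. Integrating first over the coordinates of a group satisfying \eqref{eq:det}, we bound its volume by
\[
(2W)^{(B-1)N}\Big(\frac{2R^\theta}{2^{-\kappa s}R^\tau}\Big)^N=O\big(R^{N(\theta-\kappa b-\tau)}\big).
\]
These bounds are summable over all patterns and all $R$, so the Borel--Cantelli lemma gives the stated property for almost every $\lambda$. Finally, the set where the property fails is a limit superior of closed sets, and hence is Borel.
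\end{proof}

The second lemma finds a common scale for many arbitrary functions on a large set. A set is \textit{$\sigma$-separated} if distinct points of it are at distance at least $\sigma$.

\begin{lemma}\label{lem:ramsey}
Let $\gamma,\eta\in(0,1)$, and let $K\geq2$ and $L_0\geq1$ be integers. There are $L\in\mathbb N$ and $\beta,\sigma_0\in(0,1)$ with the following property. Suppose that $\sigma\leq\sigma_0$, that $X\subset\R^n$ is $\sigma$-separated with $\#X\geq\sigma^{-\gamma}$, and that $\zeta_1,\dots,\zeta_L:X\to\R^n$ satisfy $|x|,|\zeta_l(x)|\leq\sigma^{-\beta}$ on $X$. Then there are a dyadic $R\in[\sigma,2\sigma^\beta]$, points $x_1,\dots,x_K\in X$, and a set $I$ of $L_0$ indices such that
\[
|x_i-x_{i'}|\leq R,\qquad|\zeta_l(x_i)-\zeta_l(x_{i'})|\leq R\qquad\text{for all }i,i'\text{ and all }l\in I,
\]
and at least one of the following holds:
\begin{enumerate}
\item[(a)] $|x_i-x_{i'}|\geq R^{1+\eta}$ for all $i\neq i'$;
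\item[(b)] $|\zeta_l(x_i)-\zeta_l(x_{i'})|\geq R^{1+\eta}$ for all $i\neq i'$ and all $l\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta:=\gamma/(4n(L+1))$, and let $J$ be the least integer with $\beta(1+\eta/2)^J\geq1$. Since $J=O(\log L)$, we can fix $L$ with $L\geq JL_0$.

The points $(x,\zeta_1(x),\dots,\zeta_L(x))$ are covered by at most $3^{n(L+1)}\sigma^{-\gamma/2}$ cubes of side $\sigma^\beta$. One cube thus contains the points coming from a set $X'\subseteq X$ with $\#X'\geq3^{-n(L+1)}\sigma^{-\gamma/2}$. For distinct $x,x'\in X'$ and every $l$,
\[
d_l(x,x'):=\max\{|x-x'|,\,|\zeta_l(x)-\zeta_l(x')|\}\in[\sigma,\sigma^\beta].
\]
This range is covered by the $J$ intervals $[\rho^{1+\eta/2},\rho]$ with $\rho=\sigma^{\beta(1+\eta/2)^j}$, $0\leq j<J$. Color the pair $\{x,x'\}$ by recording, for each $l$, an interval containing $d_l(x,x')$ and whether $d_l(x,x')=|x-x'|$. There are at most $(2J)^L$ colors, independently of $\sigma$. For small $\sigma$, Ramsey's theorem gives $K$ points of $X'$ all of whose pairs have the same color.

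Since $L\geq JL_0$, this color assigns the same interval $[\rho^{1+\eta/2},\rho]$ to a set $I$ of $L_0$ indices. Let $R\in[\rho,2\rho)$ be dyadic. For small $\sigma$ we have $R^{1+\eta}\leq\rho^{1+\eta/2}$. If the color records $d_l(x,x')=|x-x'|$ for some $l\in I$, then (a) holds. Otherwise (b) holds.
\end{proof}

\subsection{A Uniform Covering Estimate}

From now on $m$ satisfies \eqref{eq:m}, so $m\geq n+1\geq2$. Given $y$ and $\Lambda\geq2$, we call $f\in\Diff^r(U)$ \textit{$\Lambda$-regular at $w\in U$} if the following hold.
\begin{itemize}
\item We have $|w|\leq\Lambda$, the closed balls of radius $1/\Lambda$ about $w$ and $f(w)$ lie in $U$, and $y$ is $\Lambda$-Lipschitz on the second ball.
\item The Taylor polynomial $P$ of $f$ at $w$ of degree $\lfloor r\rfloor$ has coefficients bounded by $\Lambda$, and for $|a|\leq1/\Lambda$,
\[
|f(w+a)-P(a)|\leq\Lambda|a|^r,\qquad|f(w+a)-f(w)|\geq|a|/\Lambda .
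\]
\end{itemize}
This property persists when $\Lambda$ increases, and for given $f$ and $w$ it holds for all large $\Lambda$.

An \textit{array of length $L$} is a family of maps $f_{lj},g_{lj}\in\Diff^r(U)$, indexed by $1\leq l\leq L$ and $0\leq j<q$. We use two types: \textit{tied} arrays, with $q=1$, and \textit{free} arrays, with $q=m$.

\begin{definition}\label{def:Z}
Given $y$ and an array, $Z(\Lambda,\varepsilon)$ is the set of $x\in U$ for which there are $z_1,\dots,z_L\in U$, all equal to $x$ in the tied case, such that the following hold with $u_{lj}:=f_{lj}(x)$ and $v_{lj}:=g_{lj}(z_l)$.
\begin{enumerate}
\item[(Z1)] $|y(u_{lj})-y(v_{lj})|\leq\varepsilon$ for all $l,j$.
\item[(Z2)] Each $f_{lj}$ is $\Lambda$-regular at $x$, and each $g_{lj}$ is $\Lambda$-regular at $z_l$.
\item[(Z3)] The pairs $(u_{lj},v_{lj})$ form a pattern of separation $1/\Lambda$. In the free case, so do the reversed pairs $(v_{lj},u_{lj})$.
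\end{enumerate}
\end{definition}

The next proposition is the central estimate. Neither its prevalent set nor its constants depend on the array.

\begin{proposition}\label{prop:key}
There is a prevalent set $\mathcal Y\subseteq C^k(U,\R)$ such that for all $y\in\mathcal Y$ and $\gamma\in(0,1)$ there are $L\in\mathbb N$ and $A\geq1$ with the following property. For every tied or free array of length $L$, every $\Lambda\geq2$, and every $0<\sigma\leq\Lambda^{-A}$, the set $Z(\Lambda,\sigma^r)$ is covered by at most $\sigma^{-\gamma}$ balls of radius $\sigma$.
\end{proposition}

\begin{proof}
The property persists when $L$ or $A$ increases, so we may treat the two types separately and intersect the resulting prevalent sets. Put $p=0$ in the tied case and $p=n$ in the free case. In both cases $q(r-k)>p(r-1)$.

\textit{Step 1: the patterns.} Let $\mathcal P_R$ be the set of polynomial maps $\R^n\to\R^n$ of degree at most $r$ with coefficients in $R^r\Z\cap[-1/R,1/R]$. Let $\Gamma_R:=R^r\Z^n\cap[-R,R]^n$. Then $\#\mathcal P_R=O(R^{-D})$ for some $D=D(n,r)\geq1$, and $\#\Gamma_R=O(R^{-n(r-1)})$. Choose $\eta\in(0,1)$, and then integers $L_0$ and $K$, such that
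\[
c:=q\big(r-\eta-k(1+2\eta)\big)-p(r-1)>0,\qquad L_0c\geq n(r-1)+1,\qquad K>2L_0qD .
\]
The first inequality implies $r-\eta>1+2\eta$.

For $1\leq i\leq K$, $1\leq l\leq L_0$, and $0\leq j<q$, choose $P_{lj},Q_{lj}\in\mathcal P_R$ and $a_i,a_{il}\in\Gamma_R$, with $a_{il}=a_i$ in the tied case. Each choice gives a list of $N:=KL_0q$ pairs
\[
\big(P_{lj}(a_i),\,Q_{lj}(a_{il})\big),
\]
and a second list in which every pair is reversed. Let $\mathcal F_R$ consist of those lists which are patterns in $U$ of separation $R^{1+2\eta}$. Then $\#\mathcal F_R=O(R^{-h})$ with $h:=2L_0qD+K(r-1)(n+L_0p)$, and
\[
N\big(r-\eta-k(1+2\eta)\big)-h=K\big(L_0c-n(r-1)\big)-2L_0qD>0 .
\]
Lemma~\ref{lem:probe} gives a prevalent set $\mathcal Y$ such that each $y\in\mathcal Y$ matches no pattern of $\mathcal F_R$ to within $R^{r-\eta}$, for all dyadic $R$ below some threshold $R_y$. This set does not depend on $\gamma$.

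\textit{Step 2: a cluster of solutions.} Fix $y\in\mathcal Y$ and $\gamma$, and take $L,\beta,\sigma_0$ from Lemma~\ref{lem:ramsey}. Below, $C$ denotes constants depending only on $n$ and $r$, and $C_0$ is a sufficiently large constant of the same kind. Since $\Lambda\geq2$, we can choose $A$ so that $\sigma\leq\Lambda^{-A}$ implies $\sigma\leq\sigma_0$, $\Lambda\leq\sigma^{-\beta}$, and
\begin{equation}\label{eq:small}
R<R_y,\qquad C_0\Lambda^2\leq R^{-\eta}\qquad\text{for all }0<R\leq2\sigma^\beta .
\end{equation}

Suppose that the covering claim fails for some array, $\Lambda$, and $\sigma$. Then a maximal $\sigma$-separated subset $X$ of $Z(\Lambda,\sigma^r)$ has more than $\sigma^{-\gamma}$ points. For each $x\in X$, select points $z_l=\zeta_l(x)$ as in Definition~\ref{def:Z}. Lemma~\ref{lem:ramsey} gives $R$, points $x_1,\dots,x_K$, and an index set which we relabel as $\{1,\dots,L_0\}$. Write $u_{ilj}:=f_{lj}(x_i)$ and $v_{ilj}:=g_{lj}(\zeta_l(x_i))$.

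\textit{Step 3: rounding.} We round toward zero to multiples of $R^r$. Let $P_{lj}$ and $Q_{lj}$ be the Taylor polynomials of $f_{lj}$ at $x_1$ and of $g_{lj}$ at $\zeta_l(x_1)$, with rounded coefficients. Let $a_i$ and $a_{il}$ be the roundings of $x_i-x_1$ and $\zeta_l(x_i)-\zeta_l(x_1)$. Since $\Lambda\leq1/R$, these are admissible choices in Step 1. Put $\tilde u_{ilj}:=P_{lj}(a_i)$ and $\tilde v_{ilj}:=Q_{lj}(a_{il})$. By (Z2),
\begin{equation}\label{eq:round}
|\tilde u_{ilj}-u_{ilj}|+|\tilde v_{ilj}-v_{ilj}|\leq C\Lambda R^r,\qquad
|\tilde u_{ilj}-u_{1lj}|+|\tilde v_{ilj}-v_{1lj}|\leq C\Lambda R .
\end{equation}
By \eqref{eq:small}, both bounds are at most $1/(4\Lambda)$. Hence the rounded points lie in $U$, and (Z1) and (Z2) give
\[
|y(\tilde u_{ilj})-y(\tilde v_{ilj})|\leq\sigma^r+C\Lambda^2R^r\leq R^{r-\eta}.
\]

It remains to check separation. By \eqref{eq:round} and (Z3) at $x_1$, each $\tilde u_{ilj}$ is at distance at least $1/(2\Lambda)\geq R^{1+2\eta}$ from every $\tilde v_{i'l'j'}$, and from every $\tilde u_{i'l'j'}$ with $(l',j')\neq(l,j)$. If alternative (a) of Lemma~\ref{lem:ramsey} holds, then for $i\neq i'$ the lower bound in (Z2) gives
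\[
|\tilde u_{ilj}-\tilde u_{i'lj}|\geq R^{1+\eta}/\Lambda-2C\Lambda R^r\geq2R^{1+2\eta}-R^{r-\eta}\geq R^{1+2\eta}.
\]
So the list $(\tilde u_{ilj},\tilde v_{ilj})$ belongs to $\mathcal F_R$. If (a) fails, then (b) holds. The array is then free, because (a) and (b) coincide when $\zeta_l(x)=x$. The same argument with $u$ and $v$ exchanged shows that the reversed list belongs to $\mathcal F_R$. In either case $y$ matches a pattern of $\mathcal F_R$ to within $R^{r-\eta}$, which contradicts $R<R_y$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:intrinsic}}\label{app:unique}

We will twice use the following elementary fact.

\begin{lemma}\label{lem:graph}
A directed graph on $3L$ vertices, with no loops and all out-degrees at most one, contains $L$ vertices with no arrows between them.
\end{lemma}

\begin{proof}
Every nonempty subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. By induction the graph is $3$-colorable. Take $L$ vertices from the largest color class.
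\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal Y$ be as in Proposition~\ref{prop:key}. Fix $y\in\mathcal Y$ and $T,S\in\Diff^r(U)$, and abbreviate the two delay maps to $\Psi_T$ and $\Psi_S$. Let $G$ be the countable group generated by $T$ and $S$. Define
\begin{align*}
E&:=\{x\in U:\ \Psi_T(x)=\Psi_S(z)\text{ and }T^jx\neq S^jz\text{ for some }z\in U,\ 0\leq j<m\},\\
E_0&:=\{x\in U:\ y(gx)=y(x)\text{ and }gx\neq x\text{ for some }g\in G\}.
\end{align*}
The set $E$ is the projection of a locally closed subset of $U\times U$, so it is $\sigma$-compact. Let $E_\infty$ be the Borel set of points $x$ which are not $T$-periodic and satisfy $T^tx\in E$ for infinitely many $t\geq0$. We claim that $E_\infty$ has packing dimension zero.

Fix $\gamma\in(0,1)$ and take $L$ from Proposition~\ref{prop:key}. For every array of length $L$, the set $Z(\Lambda,0)$ lies in $Z(\Lambda,\sigma^r)$ for all $\sigma$, so it has upper box dimension at most $\gamma$. There are countably many arrays with entries in $G$. It therefore suffices to place each $x\in E_\infty$ in $Z(\Lambda,0)$ for one such array and one integer $\Lambda$. Write $x_t:=T^tx$. These points are distinct.

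\textit{Case 1: $x_t\in E_0$ for infinitely many $t\geq0$.} Choose $3L$ such times, with corresponding elements $g_t\in G$. Draw an arrow $t\to t'$ if $g_tx_t=x_{t'}$. By Lemma~\ref{lem:graph}, there are times $t_1,\dots,t_L$ such that no $g_{t_l}x_{t_l}$ equals any $x_{t_{l'}}$. For the tied array $f_{l0}=T^{t_l}$, $g_{l0}=g_{t_l}T^{t_l}$, we then have $x\in Z(\Lambda,0)$ for all large $\Lambda$.

\textit{Case 2: $x_t\notin E_0$ for all $t\geq t_0$.} The numbers $y(x_t)$, $t\geq t_0$, are then distinct. Choose $t_0\leq t_1<\dots<t_L$ with $t_{l+1}-t_l\geq m$ and $x_{t_l}\in E$, and let $z_l$ witness this membership. Since $y(S^jz_l)=y(x_{t_l+j})$ for $0\leq j<m$, the $mL$ points $S^jz_l$ are distinct.

None of these points lies on the $T$-orbit of $x$. Otherwise some $z_l$ would lie in the $G$-orbit of $x$. For each $0\leq j<m$, the point $S^jz_l$ would then lie in the $G$-orbit of $x_{t_l+j}$ and have the same $y$-value. As $x_{t_l+j}\notin E_0$, this would force $S^jz_l=x_{t_l+j}$ for all these $j$, contrary to the choice of $z_l$. For the free array $f_{lj}=T^{t_l+j}$, $g_{lj}=S^j$, we thus have $x\in Z(\Lambda,0)$ for all large $\Lambda$. This proves the claim.

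Now let $\mu$ be $T$-invariant and nondegenerate. By Poincar\'e recurrence, $\mu$-almost every point of $E$ lies in $E_\infty$, and $\mu(E_\infty)=0$ by the claim. Hence $\mu(E)=0$, which is (i).

For (ii), suppose that $\Psi_T\#\mu=\Psi_S\#\nu$. The $\sigma$-compact set $\Psi_S(U)$ carries this measure, so
\[
U_0:=\{x\in U\setminus E:\Psi_T(x)\in\Psi_S(U)\}
\]
is a Borel set of full $\mu$-measure. For $x\in U_0$, we have $\Psi_S^{-1}(\Psi_T(x))=\{x\}$ and, since $m\geq2$, also $Sx=Tx$. By continuity, $S=T$ on $\supp(\mu)$. For every compact $F\subseteq U_0$,
\[
\nu(F)=\nu\big(\Psi_S^{-1}(\Psi_T(F))\big)=\mu\big(\Psi_T^{-1}(\Psi_T(F))\big)\geq\mu(F).
\]
Inner regularity gives $\nu\geq\mu$. Both are probability measures, so $\nu=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
In this proof we assume only that $m>\dim_H\mu$. Let $\mathcal Y_1$ be the set of $y\in C^k(U,\R)$ for which there is a Borel function $F:\R^m\to\R$ with
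\begin{equation}\label{eq:predict}
y\circ T^m=F\circ\Psi^{(m)}_{(y,T)}\qquad\mu\text{-almost everywhere}.
\end{equation}
This set is Borel, since it is the zero set of the upper semicontinuous function
\[
y\mapsto\inf_{F\in C(\R^m)}\int\min\big\{1,|y\circ T^m-F\circ\Psi^{(m)}_{(y,T)}|\big\}\,d\mu .
\]
An injective Borel map on a Borel set has a Borel inverse, so $\mathcal Y_1$ is prevalent by Theorem~\ref{thm:BGS}. Choose $m'>m$ with $m'(r-k)>n(r-1)$, and let $\mathcal Y_2$ be the set given by Theorem~\ref{thm:main} for $m'$.

Let $y\in\mathcal Y_1\cap\mathcal Y_2$, and suppose that $\hat\mu^{(m+1)}_{(y,T)}=\hat\nu^{(m+1)}_{(y,S)}$. The graph of $F$ carries this measure, so \eqref{eq:predict} holds for $(S,\nu)$ with the same $F$. By invariance, in both systems the relation holds at every point of almost every forward orbit. The first $m'$ readings are thus almost surely the same Borel function of the first $m$ readings. Hence $\hat\mu^{(m')}_{(y,T)}=\hat\nu^{(m')}_{(y,S)}$, and Theorem~\ref{thm:main}(ii) applies.
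\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}

We repeat the argument for Theorem~\ref{thm:main} over a finite time horizon.

\begin{proof}
Let $y$ belong to the set $\mathcal Y$ of Proposition~\ref{prop:key}. Take $L$ and $A$ for $\gamma=d/2$, and enlarge $A$ so that $Ad/2\geq L+1$. All constants below are independent of $T,S,\mu,\nu$ and of the integer horizon $H\geq m$.

\textit{Step 1: scales.} Words in $T^{\pm1},S^{\pm1}$ preserve $\Omega$. If $f$ is one of these four generators, the chain rule gives $\|D(g\circ f)\|_{C^{r-1}}\leq C\|Dg\|_{C^{r-1}}$. These norms therefore grow at most exponentially with the length of a word. Let $G_H$ be the set of words of length at most $3H$. For a sufficiently large constant $C_1$, the number $\Lambda:=e^{C_1H}$ has the following properties. Every word of length at most $5H$ is $\Lambda$-Lipschitz, and is $\Lambda$-regular at each point of $\Omega$. The function $y$ is $\Lambda$-Lipschitz on $\Omega$. Finally,
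\begin{equation}\label{eq:Lambda}
2H\cdot\#G_H\leq\Lambda,\qquad4H^2M^{2H}(3/\Lambda)^d\leq1/H .
\end{equation}
Put
\[
\delta:=\Lambda^{-Ar},\qquad\Lambda':=2\Lambda^2/\delta,\qquad\varepsilon:=(\Lambda')^{-Ar}.
\]
Then $e^{-C_2H}\leq\varepsilon\leq\delta/8$ for a constant $C_2$. We apply Proposition~\ref{prop:key} with $\sigma=\Lambda^{-A}$ and with $\sigma=(\Lambda')^{-A}$. By Assumption~\ref{ass}, for every array of length $L$, each of $Z(\Lambda,\delta)$ and $Z(\Lambda',\varepsilon)$ has outer $\mu$-measure at most
\begin{equation}\label{eq:Zmeasure}
\sigma^{-d/2}\cdot M\sigma^d\leq M\Lambda^{-L-1}.
\end{equation}
Define the compact sets
\begin{align*}
E&:=\Big\{x\in\Omega:\ |\Psi_T(x)-\Psi_S(z)|\leq\varepsilon\text{ and }\max_{0\leq j<m}|T^jx-S^jz|\geq2/\Lambda\text{ for some }z\in\Omega\Big\},\\
E_0&:=\{x\in\Omega:\ |y(gx)-y(x)|\leq\delta\text{ and }|gx-x|\geq1/\Lambda\text{ for some }g\in G_H\}.
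\end{align*}

\textit{Step 2: the measure of $E$.} Write $x_t:=T^tx$. By invariance, Assumption~\ref{ass}, and \eqref{eq:Lambda}, the points $x_0,\dots,x_{2H-1}$ are pairwise at distance at least $3/\Lambda$ for all $x\in\Omega$ outside a set of measure at most $1/H$. Consider such an $x$, and suppose that $x_t\in E$ for at least $4mL$ times $t\in[0,H)$.

\textit{Case 1: $x_t\in E_0$ for at least $3L$ times $t\in[0,2H)$.} Choose $3L$ such times, with corresponding words $g_t\in G_H$. Draw an arrow $t\to t'$ if $|g_tx_t-x_{t'}|<1/\Lambda$. There are no loops, and the separation of the $x_t$ makes all out-degrees at most one. Lemma~\ref{lem:graph} gives times $t_1,\dots,t_L$ such that $x\in Z(\Lambda,\delta)$ for the tied array $f_{l0}=T^{t_l}$, $g_{l0}=g_{t_l}T^{t_l}$.

\textit{Case 2: there are fewer than $3L$ such times.} Fewer than $3mL$ windows $[t,t+m)$ contain one of them. We can therefore find times $t_1,\dots,t_L\in[0,H)$ with disjoint windows such that $x_{t_l}\in E$ and $u_{lj}:=x_{t_l+j}\notin E_0$ for $0\leq j<m$. Let $z_l$ witness $x_{t_l}\in E$, and put $v_{lj}:=S^jz_l$.

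For $(l,j)\neq(l',j')$, the point $u_{l'j'}$ is the image of $u_{lj}\notin E_0$ under a word in $G_H$, and the two points are at least $3/\Lambda$ apart. Hence $|y(u_{lj})-y(u_{l'j'})|>\delta$, and
\[
|v_{lj}-v_{l'j'}|\geq(\delta-2\varepsilon)/\Lambda\geq1/\Lambda'.
\]

Next, suppose that $|v_{lj}-u_{l'j'}|<1/\Lambda'$ for some labels, equal or not. For $0\leq i<m$, put $w_i:=S^{i-j}u_{l'j'}$. This point is the image of $u_{li}$ under a word of length at most $m+2H\leq3H$. Moreover,
\[
|w_i-v_{li}|\leq\Lambda/\Lambda'\leq1/\Lambda,\qquad|y(w_i)-y(u_{li})|\leq\Lambda^2/\Lambda'+\varepsilon\leq\delta .
\]
Since $u_{li}\notin E_0$, we get $|w_i-u_{li}|<1/\Lambda$. Thus $|u_{li}-v_{li}|<2/\Lambda$ for every $i$, contrary to the choice of $z_l$. It follows that (Z3) holds with $\Lambda'$, and so $x\in Z(\Lambda',\varepsilon)$ for the free array $f_{lj}=T^{t_l+j}$, $g_{lj}=S^j$.

By \eqref{eq:Lambda}, each case involves at most $\Lambda^L$ arrays. By \eqref{eq:Zmeasure} and $\Lambda\geq H$, the number of visits to $E$ during $[0,H)$ is therefore less than $4mL$ outside a set of measure at most $(1+2M)/H$. Integrating this number and using invariance gives
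\[
H\mu(E)\leq4mL+1+2M .
\]

\textit{Step 3: coupling.} Take $H:=\lfloor\log(1/\Delta)/(2C_2)\rfloor$, so that $\varepsilon\geq\sqrt\Delta$. We may assume $H\geq m$, since otherwise $\Delta$ is bounded below and the theorem follows by increasing $C$. By the gluing lemma, an optimal coupling of the two delay measures lifts to a coupling $(x,z)$ of $\mu$ and $\nu$ with $\mathbb E|\Psi_T(x)-\Psi_S(z)|\leq\Delta$.

Outside an event of probability at most $\mu(E)+\sqrt\Delta\leq C/H$, we have $x\notin E$ and $|\Psi_T(x)-\Psi_S(z)|\leq\varepsilon$. In that case $|x-z|<2/\Lambda$ and $|Tx-Sz|<2/\Lambda$. Since $\Omega$ is bounded,
\[
\mathbb E|x-z|+\mathbb E|Tx-Sz|\leq C/H .
\]
The theorem follows from $W_1(\mu,\nu)\leq\mathbb E|x-z|$ and $|Tx-Sx|\leq|Tx-Sz|+C|x-z|$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:sharp} and \ref{prop:pair}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
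Suppose that $h$ is a diffeomorphism of $U$ which moves $x_0$, fixes $T^{-1}x_0$, and satisfies $y\circ h=y$ on $\supp(\mu)$. Put $S:=hTh^{-1}$ and $\nu:=h\#\mu$. Then $\nu$ is $S$-invariant and $\Psi^{(m)}_{(y,S)}\circ h=\Psi^{(m)}_{(y,T)}$ on $\supp(\mu)$, so all delay measures agree. However, $S$ sends $T^{-1}x_0\in\supp(\mu)$ to $h(x_0)\neq x_0$.

For (a), choose a $C^k$ chart about $x_0$ which misses $T^{-1}x_0$ and has $y$ as its first coordinate. In this chart, take a smooth compactly supported vector field which is parallel to the second axis and nonzero at $x_0$. Its time-one map, extended by the identity, is a suitable $h\in\Diff^k(U)$. For (b), take a $C^\infty$ diffeomorphism $h$ which moves $x_0$ to a nearby point of its level set and fixes the rest of the orbit.

For (c), assume $x_0=0$. Let $A_1$ be an irrational rotation of the first two coordinates. Choose a matrix $A_2$ of positive determinant such that $A_2-A_1$ is invertible and the covectors $Dy(0)A_2^j$, $0\leq j<n$, are independent. Each of these two conditions excludes only a proper algebraic set. Every matrix of positive determinant agrees near $0$ with a $C^\infty$ diffeomorphism of $U$: join it to the identity and cut off the resulting time-dependent linear vector field. Let $T$ and $S$ arise in this way from $A_1$ and $A_2$.

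The map $\Psi^{(n)}_{(y,S)}$ is a local diffeomorphism at $0$, where it takes the same value as $\Psi^{(n)}_{(y,T)}$. Let $\mu$ be normalized length on a sufficiently small $A_1$-invariant circle about $0$. Let $\nu$ be the image of $\hat\mu^{(n)}_{(y,T)}$ under the local inverse of $\Psi^{(n)}_{(y,S)}$. The delay measures agree, $\mu$ is nondegenerate, and $Sx\neq Tx$ at every point of the circle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Consider the continuous cubic form
\[
\Phi(y):=\int y^2\,(y\circ T)\,d\mu-\int y^2\,(y\circ S)\,d\nu ,
\]
which vanishes whenever the two delay measures agree. If $\Phi(e)\neq0$ for some $e$, then $\lambda\mapsto\Phi(y+\lambda e)$ has at most three zeros for every $y$. The delay measures then differ for almost every $y$, and the implication holds.

Suppose instead that $\Phi\equiv0$. Let $\mu^*$ be the sum of the images of $\mu$ under the maps sending $x$ to $(x,x,Tx)$, $(x,Tx,x)$, and $(Tx,x,x)$. Define $\nu^*$ in the same way from $(S,\nu)$. By polarization, $\mu^*$ and $\nu^*$ have equal integrals against all products $f_1\otimes f_2\otimes f_3$ of smooth functions, so $\mu^*=\nu^*$. Restricting to $\{(a,a,b):a\neq b\}$ and to $\{(a,a,a)\}$ shows that $(\mathrm{id},T)\#\mu$ and $(\mathrm{id},S)\#\nu$ agree both off and on the diagonal. Hence $\mu=\nu$ and $T=S$ almost everywhere, and by continuity on $\supp(\mu)$.
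\end{proof}

\end{document}
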